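# Robust MPC using fused constraint tightenings: how many offline gains are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) is considered for linear systems with bounded additive disturbances, where $r$ Toeplitz disturbance feedback gains are designed offline and their constraint tightenings are fused online. The loss of such a controller is the factor by which its region of attraction must be scaled to contain the one obtained by optimizing the Toeplitz gain online. For systems with $n$ states and origin-symmetric polytopic constraint, disturbance and terminal sets, a design is given whose loss is at most $3n/\sqrt r$ for $r\le n$. The main result is that this rate is optimal up to logarithmic factors: on some systems, every choice of $r$ gains has a loss of order at least $n/(\sqrt r\ln^4(2r))$. Beyond $n$ gains the worst-case loss decreases very slowly, and bounding it independently of $n$ requires exponentially many gains.

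## I. INTRODUCTION

Robust model predictive control (MPC) reserves part of each constraint for the feedback that will counteract future disturbances. The size of this reserve, called the constraint tightening, determines the region of attraction (ROA).

Tube MPC [2] obtains the tightening from one state feedback gain, and is as cheap as nominal MPC. Fully parameterized disturbance-affine MPC (FPD) [3] optimizes the feedback online, which enlarges both the ROA and the optimization problem. Between these lie Toeplitz disturbance feedback gains, which can be optimized online [4], [5] or offline [1], [5]. In particular, Parsi, Anagnostaras, Iannelli and Smith [1] show that the tightening is convex in the Toeplitz gain, and minimize its norm offline.

The outlook of [1] proposes to design several such gains and to fuse them online. Fusion was introduced by Kögel and Findeisen [6], and was extended to Toeplitz gains in [7]. A related scheme for stochastic MPC selects one of several precomputed gains [8]. The ROAs of offline and online designs are compared on numerical examples in [1], [4], [7], [9]. However, no bound appears to be available on what a given number of stored gains can achieve.

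In this paper, that trade-off is determined up to logarithmic factors, for origin-symmetric problems. Let $\alpha(n,r)$ be the worst-case factor lost by the best $r$ Toeplitz gains against online optimization of the Toeplitz gain, on systems with at most $n$ states. It is shown that, for a universal $c>0$,

$$
\frac{c\,n}{\sqrt r\,\ln^4(2r)}\;\le\;\alpha(n,r)\;\le\;\frac{3n}{\sqrt r},\qquad 1\le r\le n .
$$

One might expect each gain to take care of $n/r$ directions of the state space, which would give a loss of $n/r$. The lower bound, which is the main contribution, shows that this is false: dividing the loss by $K\le\sqrt n$ takes about $K^2$ gains. The range $r>n$ is also treated.

The upper bounds combine an averaging property of the gains with volumetric spanners [10], [11] and Barvinok's tensor argument [12]. The main lower bound stacks random expander graphs of geometrically increasing degrees. The use of unshared coordinates in such graphs is borrowed from coding and sparse recovery [13], [14].

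*Notation.* Absolute values, inequalities and maxima of vectors are taken row-wise. For a set, $|T|$ is its cardinality, and $[m]=\{1,\dots,m\}$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_a$, and $\|\cdot\|$ is the Euclidean norm. A set $X$ is symmetric if $X=-X$.

## II. BACKGROUND

### A. Problem formulation

The system and its constraints are

$$
x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad |Fx_k+Gu_k|\le b,\qquad w_k\in\mathbb W. \tag{1}
$$

A horizon $N$, a terminal set $\mathcal X_T$, a terminal gain $K_f$ and weights $Q,R,P\succ0$ are given, with

$$(A+BK_f)^\top P(A+BK_f)+Q+K_f^\top RK_f\preccurlyeq P.$$

Following [1], a *gain* is a sequence $M=(M_1,\dots,M_N)$, where $M_i$ acts on the disturbance that entered $i$ steps earlier. Its responses and tightenings are defined by $\Phi_0=B_w$, $t_0=0$ and

$$
\Phi_{i+1}=A\Phi_i+BM_{i+1}B_w,\qquad
t_{i+1}=t_i+\max_{w\in\mathbb W}\,(F\Phi_i+GM_{i+1}B_w)w. \tag{2}
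$$

The gain is *admissible* if, for all $x\in\mathcal X_T$ and $w\in\mathbb W$,

$$
|(F+GK_f)x|\le b-t_N(M),\qquad (A+BK_f)x+\Phi_Nw\in\mathcal X_T. \tag{3}
$$

These are the terminal conditions of [1, Assumption 2]. The following is assumed throughout.

**Assumption 1.** The constraint set in (1), $\mathbb W$ and $\mathcal X_T$ are nonempty, bounded, symmetric polytopes, and an admissible gain exists.

Each $\Phi_i$ is affine in $M$, and each $t_i$ is convex and piecewise linear. The admissible gains therefore form a polyhedron $\mathcal A$, on which $0\le t_1\le\dots\le t_N\le b$.

### B. Existing methodologies

For a tightening $t$, consider the nominal constraints

$$
\begin{aligned}
&\hat x_0=x,\qquad \hat x_{i+1}=A\hat x_i+B\hat u_i,\qquad \hat x_N\in\mathcal X_T,\\
&|F\hat x_i+G\hat u_i|\le b-t_i,\qquad i=0,\dots,N-1.
\end{aligned}\tag{4}
$$

Let $X(M)$ be the set of $x$ for which (4) is feasible with $t=t(M)$. This is the ROA of the controller in [1]. If the gain is optimized online, the feasible set is the symmetric polytope

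$$X_{\rm on}=\bigcup_{M\in\mathcal A}X(M).$$

The fused controller [6], [7] stores $M^1,\dots,M^r\in\mathcal A$ and solves

$$
\begin{aligned}
\min_{\hat u,\lambda}\quad&\sum_{i=0}^{N-1}\big(\hat x_i^\top Q\hat x_i+\hat u_i^\top R\hat u_i\big)+\hat x_N^\top P\hat x_N\\
\text{s.t.}\quad&(4)\text{ with }t=\textstyle\sum_j\lambda_j\,t(M^j),\qquad \lambda\ge0,\quad \mathbf 1^\top\lambda=1 .
\end{aligned}\tag{5}
$$

This is nominal MPC with $r$ additional variables. Its feasible set $X_{\rm fus}$ is a symmetric polytope containing each $X(M^j)$. By convexity of $t$,

$$
X_{\rm fus}\subseteq\bigcup_\lambda X\big(\textstyle\sum_j\lambda_jM^j\big)\subseteq X_{\rm on}. \tag{6}
$$

**Definition 1 (Loss).** The loss of $M^1,\dots,M^r$ is the least $\alpha\ge1$ such that $X_{\rm on}\subseteq\alpha X_{\rm fus}$, or $\infty$ if there is none. The worst-case loss $\alpha(n,r)$ is the supremum, over all problems with at most $n$ states that satisfy Assumption 1, of the infimum of the loss over all choices of $r$ admissible gains.

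The horizon and the numbers of inputs and constraints are not restricted in this definition.

## III. OFFLINE DESIGN OF THE GAINS

The design selects a few representative states of $X_{\rm on}$ and lets groups of them share a gain.

### A. Averaging of gains

**Proposition 1.** Let $x_l\in X(M^{(l)})$ with $M^{(l)}\in\mathcal A$ for $l\in[g]$, and let $\bar M=\frac1g\sum_lM^{(l)}$. Then $\bar M\in\mathcal A$, and $\frac1g\sum_l\gamma_lx_l\in X(\bar M)$ whenever $\|\gamma\|_\infty\le1$.

*Proof.* The set $\mathcal A$ is convex. Combine the nominal trajectories of the $x_l$ with coefficients $\gamma_l/g$. The result ends in $\mathcal X_T$, which is convex and symmetric. It also satisfies

$$|F\hat x_i+G\hat u_i|\le\tfrac1g\textstyle\sum_l\big(b-t_i(M^{(l)})\big)\le b-t_i(\bar M). \qquad\blacksquare$$

### B. Selection of states

The next result is from [11, Section 3], and its short proof is repeated for completeness.

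**Proposition 2.** Let the finite set $\mathcal K$ span $\mathbb R^D$, and let $s\ge2D-1$. Choose $x_1,\dots,x_s\in\mathcal K$, with repetitions allowed, such that $\Sigma=\sum_lx_lx_l^\top$ is invertible and no replacement of one point increases $\det\Sigma$. Then every $x\in\mathcal K$ equals $\sum_l\gamma_lx_l$ for some $\gamma$ with $\|\gamma\|\le1$.

*Proof.* Let $\gamma_l=x_l^\top\Sigma^{-1}x$ and $\tau=x^\top\Sigma^{-1}x$. Then $x=\sum_l\gamma_lx_l$ and $\|\gamma\|^2=\tau$. Replacing $x_l$ by $x$ multiplies the determinant by

$$(1+\tau)(1-x_l^\top\Sigma^{-1}x_l)+\gamma_l^2\le1.$$

Summing over $l$ gives $(1+\tau)(s-D)+\tau\le s$. Hence $\tau\le D/(s-D+1)\le1$. ∎

## IV. ROBUST MPC CONTROLLER

### A. Offline optimization

The scheme is summarized in Algorithm 1. Determinants are computed in coordinates of the linear span of $X_{\rm on}$.

**Algorithm 1** (Fusion of $r$ averaged gains)

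*Offline:*
1. Compute the vertices of $X_{\rm on}$, each with an admissible gain for which it is feasible.
2. Set $g=\lceil(2n-1)/r\rceil$. Select $rg$ vertices as in Proposition 2, exchanging one at a time while the determinant increases.
3. Split them into $r$ groups of size $g$. Let $M^j$ be the average gain of group $j$, and store $t(M^j)$.

*Online:* At each time-step, solve (5) with $x=x_k$ and apply $\hat u_0$.

**Proposition 3 (Upper bounds).**

(a) The loss of Algorithm 1 is at most $g\sqrt r$. For $r\le n$, this is at most $3n/\sqrt r$.

(b) Let $p\ge1$ be an integer and $D_p=\binom{n+p-1}{p}$. If $r\ge2D_p$, then $\alpha(n,r)\le(2D_p)^{1/(2p)}$.

*Proof.* (a) Write a vertex as $x=\sum_l\gamma_lx_l$ with $\|\gamma\|\le1$. Let $\bar\gamma_j$ be the largest $|\gamma_l|$ in group $j$. By Proposition 1, the terms of that group sum to a point of $g\bar\gamma_jX(M^j)$. Since $\sum_j\bar\gamma_j\le\sqrt r$ and $X_{\rm fus}$ is convex and contains the origin, $x\in g\sqrt r\,X_{\rm fus}$. For $r\le n$, one has $g\le3n/r$.

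(b) As in [12], consider the tensor powers $x^{\otimes p}$ of the vertices, which span at most $D_p$ dimensions. Apply Proposition 2 to them with $s=2D_p$. For every vertex $x$ and every $y$,

$$|y^\top x|^p=\Big|\sum_l\gamma_l(y^\top x_l)^p\Big|\le\sqrt s\,\max_l|y^\top x_l|^p .$$

Thus $X_{\rm on}\subseteq s^{1/(2p)}\operatorname{conv}\{\pm x_l\}$, and it suffices to store the gains of the $x_l$. ∎

**Remark 1.** Step 1 can take exponential time. If the vertices are replaced by any finite sample $\mathcal K\subset X_{\rm on}$, the same proof gives $\operatorname{conv}(\pm\mathcal K)\subseteq g\sqrt r\,X_{\rm fus}$.

### B. Closed-loop properties

The standard arguments of [1], [7] show that $X_{\rm fus}$ is an ROA.

**Proposition 4.** For any admissible $M^1,\dots,M^r$, problem (5) is recursively feasible, and the closed loop is input-to-state stable (ISS) on $X_{\rm fus}$.

*Proof.* Let $(\hat u,\lambda)$ be optimal at $x$, and let $M=\sum_j\lambda_jM^j$ have responses $\Phi_i$. Extend the trajectory by $\hat u_N=K_f\hat x_N$. After a disturbance $w$, keep $\lambda$ and use the candidate

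$$\hat x_i^+=\hat x_{i+1}+\Phi_iw,\qquad \hat u_i^+=\hat u_{i+1}+M_{i+1}B_ww .$$

For $0\le i\le N-1$, the shifted terms satisfy the constraints tightened by $\sum_j\lambda_jt_{i+1}(M^j)$, where the last index uses (3). By (2), the terms in $w$ add at most $\sum_j\lambda_j(t_{i+1}(M^j)-t_i(M^j))$. The terminal constraint follows from (3) for $M$. Hence the candidate is feasible.

The optimal cost $J$ is convex and continuous on the polytope $X_{\rm fus}$, and $J(0)=0$. Therefore $x^\top Qx\le J(x)\le C_1\|x\|$ for some $C_1$. All feasible trajectories are bounded, so the candidate gives $J(x^+)\le J(x)-x^\top Qx+C_2\|w\|$ for some $C_2$. Thus $J$ is an ISS Lyapunov function [15]. ∎

## V. WORST-CASE EXAMPLES

In this section, it is shown that no design improves on Proposition 3 by more than logarithmic factors.

### A. From vector families to control problems

For vectors $v_1,\dots,v_m\in\mathbb R^D$ and a probability vector $\mu$ on $[m]$, define

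$$\|y\|_\mu=\sum_a\mu(a)\,|v_a^\top y|.$$

**Definition 2 (Hard family).** The family is $(r,\kappa)$-hard if, for all probability vectors $\mu_1,\dots,\mu_r$, there is a $y$ such that $\max_a|v_a^\top y|$ is positive and at least $\kappa\max_j\|y\|_{\mu_j}$.

**Proposition 5.** If an $(r,\kappa)$-hard family exists in $\mathbb R^D$, then $\alpha(3D+2,r)\ge\kappa/3$. This is witnessed by a problem with a scalar disturbance and any horizon $N\ge3$.

*Proof.* By passing to their span and repeating a vector if needed, assume that the $v_a$ span $\mathbb R^D$ and that $m\ge2$. Let $V=[v_1\cdots v_m]$ and $\rho=\max_a\|v_a\|_\infty$. Choose $0<\epsilon\le\min\{1,\rho\}$ such that

$$\epsilon\|y\|_1\le\tfrac1m\textstyle\sum_a|v_a^\top y|\quad\text{for all }y.$$

The system has states $\xi,\eta,\zeta\in\mathbb R^D$ and $\omega,\theta\in\mathbb R$, inputs $u^1,u^2\in\mathbb R^m$, and a disturbance $|w|\le1$. Its dynamics are

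$$
\xi^+=0,\quad \eta^+=\xi,\quad \zeta^+=\eta-Vu^1,\quad \omega^+=w,\quad \theta^+=(m-1)\omega-\mathbf 1^\top u^2 .
$$

The constraints are

$$
\|(\xi,\eta)\|_\infty\le\rho,\qquad \|(\zeta,\theta)\|_\infty\le\epsilon,\qquad |\omega|\le2,\qquad |u^1\pm u^2|\le\mathbf 1 .
$$

The matrix $A$ is nilpotent. Take $K_f=0$ and $\mathcal X_T=\{\|(\xi,\eta,\zeta,(m-1)\omega,\theta)\|_\infty\le\epsilon\}$, which is invariant under $A$. Disturbance rejection occupies almost all of the $m$ input channels, and the gain decides which capacity is left.

*Online gain.* Fix $a$. Let $M_1$ apply $u^2=(\mathbf 1-e_a)\omega$ and $u^1=0$, and let $M_i=0$ for $i\ge2$. Then $\Phi_i=0$ for $i\ge1$. For $i\ge1$, the tightening $t_i$ equals one in the row of $\omega$ and in the input channels other than $a$, and is zero elsewhere. This gain satisfies (3).

From the state $(v_a,0,0,0,0)$, the input $\hat u^1_1=e_a$, with all other inputs zero, satisfies (4). Hence $(v_a,0,0,0,0)\in X_{\rm on}$.

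*Stored gains.* For any $M\in\mathcal A$, let $\pi$ be the $u^2$-part of $M_1B_w$, and set $\sigma(M)=\mathbf 1-\pi$. The two entries of $t_1$ for channel $a$ have a mean of at least $\pi_a$. Since $t_1\le b$, this gives $\sigma\ge0$. It also gives $|\hat u^1_1|\le\sigma$ in (4).

The entry of $t_2$ for $\theta$ is $|m-1-\mathbf 1^\top\pi|$. It is at most $\epsilon$, so $\mathbf 1^\top\sigma\le2$.

Every state in $X(M)$ has $\xi=V\hat u^1_1+\hat\zeta_2$ with $\|\hat\zeta_2\|_\infty\le\epsilon$. Therefore

$$|y^\top\xi|\le\sum_a\big(\sigma_a(M)+\tfrac1m\big)|v_a^\top y| .$$

Given $M^1,\dots,M^r$, choose probability vectors $\mu_j\ge\frac13(\sigma(M^j)+\frac1m\mathbf 1)$. As $\sigma$ is affine in $M$, (6) yields $|y^\top\xi|\le3\max_j\|y\|_{\mu_j}$ on $X_{\rm fus}$.

Thus $X_{\rm on}\subseteq\alpha X_{\rm fus}$ implies $\max_a|v_a^\top y|\le3\alpha\max_j\|y\|_{\mu_j}$ for all $y$. Hardness gives $\alpha\ge\kappa/3$. ∎

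The proof bounds the middle set in (6). The lower bounds therefore persist if the exact tightening of the fused gain is computed online.

### B. Two simple families

**Proposition 6.** For every $r$, the following hold in $\mathbb R^D$.

(a) The unit vectors are $(r,D/r)$-hard.

(b) A finite $\frac12$-net of the unit sphere is $\big(r,\frac{\sqrt D}{6(1+h)}\big)$-hard, where $h=\sqrt{2\ln(2+4r/D)}$.

*Proof.* (a) Some $a$ has $\sum_j\mu_j(a)\le r/D$. Take $y=e_a$.

(b) The argument follows Gluskin's for polytopes [16]. Let $y$ be a standard Gaussian vector. Each $\|y\|_{\mu_j}$ is 1-Lipschitz with mean at most one. By Gaussian concentration, it exceeds $1+h$ with probability at most $\delta=e^{-h^2/2}\le\min\{\frac12,\frac D{4r}\}$.

The Gaussian correlation inequality [17] states that the Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Hence $\max_j\|y\|_{\mu_j}\le1+h$ with probability at least $(1-\delta)^r\ge e^{-D/2}$.

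The Chernoff bound gives $\Pr(\|y\|\le\sqrt D/3)\le(e^{4/9}/3)^D<e^{-D/2}$. So some $y$ has $\max_j\|y\|_{\mu_j}\le1+h$ and $\max_a|v_a^\top y|\ge\|y\|/2\ge\sqrt D/6$. ∎

These families give losses of order $n/r$ and $\sqrt n$ for $r\le n$. At $r=\sqrt n$ both are $\sqrt n$, whereas the upper bound is of order $n^{3/4}$.

### C. A layered family

**Proposition 7.** Let $r\ge2$ and $\ell=\lceil2\ln r\rceil$ satisfy $200\ell\le\sqrt r$, and let $q\ge r$ be an integer. Then there is a family of at most $q\sqrt r$ vectors, in dimension at most $\ell q$, which is $(r,\kappa)$-hard with

$$\kappa=\frac{q}{10^7\,\ell^3\sqrt r}.$$

The idea is as follows. Take sparse vectors with $d\approx\sqrt r$ ones among $q$ coordinates, and spread $y$ evenly over the support of one of them. This $y$ has inner product about $1/d$ with a fraction $d^2/q$ of the others. If no weight $\mu_j(a)$ is much above $r/q$, then $\|y\|_{\mu_j}$ is about $d/q+r/(qd)\approx\sqrt r/q$. Larger weights would defeat this choice. Further layers of coordinates are therefore added, one for each dyadic size of weight, in which $y$ cancels its inner products with heavily weighted vectors.

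*Construction.* The hypothesis implies $\ell\ge25$. Let $d_i=100\ell\,2^i$ for $i=0,\dots,L$, where $L$ is the largest index with $d_L\le\sqrt r$. Write $d=d_L$ and $m=qd$. Then $d>\sqrt r/2$ and $L+1\le\ell$.

The space consists of $L+1$ layers of $q$ coordinates each. For $a\in[m]$, the vector $v_a$ is, in layer $i$, the indicator of a set $S_i(a)\subset[q]$ of size $d_i$. For $T\subseteq[m]$, define

$$S_i(T)=\bigcup_{a\in T}S_i(a),\qquad E_i(T)=d_i|T|-|S_i(T)| .$$

A coordinate that belongs to $k\ge1$ of the sets contributes $k-1$ to $E_i(T)$.

**Lemma 1.** The sets can be chosen such that, for all $i$ and $T$,

$$E_i(T)\le|T|\big(\ell+8d_i^2|T|/q\big). \tag{7}$$

*Proof.* Fix $i$, and choose the sets independently and uniformly. For $|T|=s$, reveal their $d_is$ elements one by one. Given the past, each element repeats an element of an earlier set with probability at most

$$\min\Big\{1,\frac{d_i(s-1)}{q-d_i+1}\Big\}\le\frac{d_is}{q}.$$

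With $\vartheta=d_i^2s/q$, this gives $\Pr(E_i(T)\ge k)\le\binom{d_is}{k}(d_is/q)^k\le(es\vartheta/k)^k$.

For $k>s(\ell+8\vartheta)$, the base is at most $\min\{1,\vartheta\}/e$. Hence $T$ violates (7) with probability at most $(\vartheta e^{-\ell})^s$. There are at most $(em/s)^s$ sets of size $s$. The total failure probability is thus at most

$$\sum_{s\ge1}\big(e\,d^3e^{-\ell}\big)^s\le\sum_{s\ge1}(e/\sqrt r)^s<1. \qquad\blacksquare$$

Fix such sets. Since $d_i^2\le r$ and $\ell\ge24$, (7) implies

$$E_i(T)\le2\ell|T|\qquad\text{whenever }|T|\le3q/r. \tag{8}$$

**Lemma 2.** Let $s\le q/r$ be a positive integer, and let $\nu:[m]\to[0,\beta]$ have sum at most $2s\beta$. In each layer, for any set $T$ of $s$ indices and any set $U$ of $s$ coordinates,

$$\sum_{a\notin T}\nu(a)\,|S_i(a)\cap S_i(T)|\le6\ell\beta s, \tag{9}$$

$$\sum_a\nu(a)\,|S_i(a)\cap U|\le5\ell\beta s. \tag{10}$$

*Proof.* Both sums are linear in $\nu$ with nonnegative coefficients. They are largest when $\nu$ equals $\beta$ on a set $T'$ of at most $2s$ indices and vanishes elsewhere. In (9), $T'$ can be taken disjoint from $T$. The sums are then at most $\beta E_i(T\cup T')$ and $\beta(s+E_i(T'))$, respectively. Now apply (8). ∎

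*Proof of Proposition 7.* Let $\mu_1,\dots,\mu_r$ be given. Define

$$\beta_i=\frac{1000\,r\,d_i}{q},\qquad m_i=\frac r{\beta_i}=\frac{q}{1000\,d_i}.$$

Call $a$ *$i$-heavy* if $\max_j\mu_j(a)>\beta_i$. At most $m_i$ indices are $i$-heavy.

*Step 1: assigning heavy indices to layers.* Sets $H_0\supseteq\dots\supseteq H_L$ are constructed such that $H_i$ contains all $i$-heavy indices and $|H_i|\le3m_i$.

Let $H_0$ be the set of $0$-heavy indices. Given $H_i$ with $i<L$, define for $a\in H_i$

$$U_i(a)=S_i(a)\setminus S_i(H_i\setminus\{a\}),\qquad f_{ij}(a)=\sum_{a'\notin H_i}\mu_j(a')\,|S_i(a')\cap U_i(a)| .$$

The sets $U_i(a)$ are pairwise disjoint. Let $H_{i+1}$ consist of the $a\in H_i$ of the following three types, each of which has at most $m_{i+1}=m_i/2$ members.

- *The index $a$ is $(i+1)$-heavy.* The count was given above.

- *$|U_i(a)|<d_i/2$.* By (7),
$$\sum_{a\in H_i}\big(d_i-|U_i(a)|\big)\le2E_i(H_i)\le6m_i(\ell+0.024\,d_i)\le0.204\,m_id_i .$$
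So there are at most $0.408\,m_i$ such indices.

- *$f_{ij}(a)>6\ell\beta_i$ for some $j$.* Let $s=\lceil1/(2\beta_i)\rceil$, which is at most $q/r$. Apply (9) with $\beta=\beta_i$ to the restriction of $\mu_j$ to the complement of $H_i$. It shows that $f_{ij}$ has mean at most $6\ell\beta_i$ on every $s$-element subset of $H_i$. Hence each $j$ accounts for at most $s-1<1/(2\beta_i)$ indices, and the total is at most $m_i/2$.

*Step 2: cancelling heavy indices.* For $i<L$ and $a\in H_i\setminus H_{i+1}$, let $\psi_a$ be the indicator of $U_i(a)$ in layer $i$, divided by $|U_i(a)|\ge d_i/2$. Then $v_a^\top\psi_a=1$, and $v_{a'}^\top\psi_a=0$ for all other $a'\in H_i$. By disjointness, each layer contributes at most $2$ to the sum

$$\sum_{a\in H_0\setminus H_L}v_{a'}^\top\psi_a\le2L,\qquad a'\in[m]. \tag{11}$$

Define new weights by

$$
\nu_j(a)=\begin{cases}\mu_j(a), & a\notin H_0,\\[2pt] \sum_{a'\ne a}\mu_j(a')\,v_{a'}^\top\psi_a, & a\in H_0\setminus H_L,\\[2pt] 0,& a\in H_L.\end{cases}
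$$

For $a\in H_i\setminus H_{i+1}$, the middle expression equals $f_{ij}(a)/|U_i(a)|\le12\ell\beta_i/d_i\le\beta_0$. Together with (11), this gives

$$\nu_j(a)\le\beta_0=10^5\,\ell r/q,\qquad \sum_a\nu_j(a)\le1+2L\le2\ell. \tag{12}$$

Let $y_0$ be any vector with $v_a^\top y_0=0$ for all $a\in H_L$, and set

$$y=y_0-\sum_{a\in H_0\setminus H_L}(v_a^\top y_0)\,\psi_a. \tag{13}$$

For $a'\in H_0\setminus H_L$, the term $a=a'$ cancels $v_{a'}^\top y_0$ in $v_{a'}^\top y$. The triangle inequality on the remaining terms yields

$$\|y\|_{\mu_j}\le\sum_a\nu_j(a)\,|v_a^\top y_0|. \tag{14}$$

The weights $\mu_j$ have thus been replaced by uniformly small ones.

*Step 3: choosing a vector in the top layer.* Write $S=S_L$ and $E=E_L$, and let $s=\lceil q/(1000r)\rceil\le q/r$. By (12), Lemma 2 applies to each $\nu_j$ with $\beta=\beta_0$. For a coordinate $z$ of layer $L$, define

$$\varphi_j(z)=\sum_{a:\,z\in S(a)}\nu_j(a).$$

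Call $z$ *bad* if $z\in S(H_L)$, or if $\varphi_j(z)>5\ell\beta_0$ for some $j$. By (10), each $j$ accounts for at most $s-1$ coordinates. Hence there are at most $3m_Ld+q/1000=0.004\,q$ bad coordinates.

Let $\Gamma(a)$ be the set of coordinates in $S(a)$ that are not bad. An index $a$ is sought such that, for all $j$,

1. $a\notin H_0$;
2. $\nu_j(a)\le\beta_0/d$;
3. $|\Gamma(a)|\ge d/2$;
4. $\sum_{z\in\Gamma(a)}\varphi_j(z)\le11\ell^2\beta_0$.

Condition 1 excludes at most $q/1000$ indices. By (12), condition 2 excludes at most $2\ell rd/\beta_0=m/50000$.

Suppose that a set $T$ of $s'=\lceil q/(50d)\rceil$ indices violates condition 3. Its sets have more than $s'd/2$ incidences with at most $0.004\,q\le0.2\,s'd$ bad coordinates. Hence $E(T)\ge0.3\,s'd$. But (7) and $d/q\le1/d\le0.01$ give

$$E(T)\le s'd\,(0.01+0.16+8d/q)\le0.25\,s'd,$$

a contradiction. Condition 3 therefore excludes at most $q/(50d)$ indices.

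Finally, let $T$ be any set of $s$ indices that satisfy condition 2. Using (9) and (8),

$$
\begin{aligned}
\sum_{a\in T}\sum_{z\in\Gamma(a)}\varphi_j(z)
&\le\sum_{z\in S(T)}\varphi_j(z)+5\ell\beta_0E(T)\\
&\le d\sum_{a\in T}\nu_j(a)+6\ell\beta_0s+10\ell^2\beta_0s\;\le\;11\ell^2\beta_0s .
\end{aligned}
$$

So condition 4 excludes at most $r(s-1)\le q/1000$ further indices. Fewer than $m=qd$ indices are excluded in total, and some $a^*$ satisfies all four conditions.

*Step 4: the test vector.* Let $y_0$ be the indicator of $\Gamma(a^*)$ in layer $L$, divided by $|\Gamma(a^*)|$. It is orthogonal to $v_a$ for $a\in H_L$. Define $y$ by (13). By (14) and conditions 3 and 4,

$$\|y\|_{\mu_j}\le\frac{22\,\ell^2\beta_0}{d}\le\frac{4.4\cdot10^6\,\ell^3\sqrt r}{q}\qquad\text{for all }j.$$

For $a\ne a^*$, (8) gives $|S(a)\cap S(a^*)|\le4\ell$, so that $0\le v_a^\top y_0\le8\ell/d$. Since $a^*\notin H_0$ and $v_{a^*}^\top y_0=1$, (11) implies

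$$v_{a^*}^\top y\ge1-\frac{16\ell L}{d}=1-\frac{0.16\,L}{2^L}\ge\frac12 .$$

The last two bounds give the stated $\kappa$. ∎

### D. The worst-case loss

**Theorem 1.** Under Assumption 1, there are universal constants $c,C>0$ such that

$$\frac{c\,n}{\sqrt r\,\ln^4(2r)}\le\alpha(n,r)\le\frac{3n}{\sqrt r}\qquad\text{for }1\le r\le n, \tag{15}$$

$$c\sqrt{\frac{n}{\ln(2+r/n)}}\le\alpha(n,r)\le C\sqrt{\frac{n\ln(2n)}{\ln(2r)}}\qquad\text{for }n\le r\le4^n. \tag{16}$$

The lower bound in (16) holds for every $r$, and $\alpha(n,4^n)\le2$. In particular, $e^{\Theta(n)}$ gains are necessary and sufficient for any fixed worst-case loss of at least $2$, as $n\to\infty$.

*Proof.* *Upper bounds.* Proposition 3(a) gives the upper bound in (15). As $\alpha$ is nonincreasing in $r$, it also gives that in (16) for $r<2n$.

For $r\ge2n$, take $p=\lfloor\ln r/\ln(2n)\rfloor$. Then $2D_p\le(2n)^p\le r$ and $D_p\le(e(1+n/p))^p$. Proposition 3(b) gives $\alpha\le\sqrt{2e(1+n/p)}$, which implies (16). The choice $p=n$ has $2D_n=\binom{2n}{n}\le4^n$, so $\alpha(n,4^n)\le2$.

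*Lower bounds.* As $\alpha\ge1$, one may assume $n\ge5$. Let $D=\lfloor(n-2)/3\rfloor\ge n/7$. By Proposition 5, it suffices to find hard families in dimension at most $D$. Proposition 6(b) gives the lower bound in (16) for every $r$.

For (15), let $r_0$ be such that the hypothesis on $r$ in Proposition 7 holds for all $r\ge r_0$. There are three cases.

- If $r<r_0$, Proposition 6(a) gives $\alpha\ge n/(21r)\ge n/(21\sqrt{r_0r})$.
- If $r\ge r_0$ and $D\ge\ell r$, Proposition 7 with $q=\lfloor D/\ell\rfloor$ gives $\alpha\ge D/(6\cdot10^7\,\ell^4\sqrt r)$.
- If $r\ge r_0$ and $D<\ell r$, then $n/\sqrt r\le\sqrt{7\ell n}$. The bound of order $\sqrt n$ from Proposition 6(b) is then sufficient. ∎

The constants in Proposition 7 are not optimized. It settles the growth rate, but improves numerically on Proposition 6 only for extremely large $n$ and $r$.

**Remark 2.** As a statement about feasible sets, Theorem 1 also holds when both the stored and the online gains are the time-varying gains of FPD [3]. Here a gain is admissible if its tightened stage and terminal sets are nonempty.

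Indeed, the upper bounds use only symmetry and the convexity of the tightenings. The bound on stored gains in Proposition 5 uses only the response of $u_1$ to $w_0$. The online gains in that proof remain feasible with the terminal set $\{\|(\xi,\eta,\zeta,\theta)\|_\infty\le\epsilon,\ |\omega|\le1\}$, which is robustly invariant under $u^1=0$, $u^2=(1-\frac1m)\omega\mathbf 1$.

**Remark 3.** The two classes cannot be mixed: no number of Toeplitz gains has a bounded worst-case loss against FPD. Consider the five scalar states

$$\xi^+=0,\quad\eta^+=\xi,\quad\omega^+=\eta+w,\quad\chi^+=\omega-u^1,\quad\theta^+=\chi-u^2,$$

with $|w|\le1$, $|u^1\pm u^2|\le1$, $|\theta|\le\epsilon$, the other states bounded by $2$, and $N\ge5$.

Let $\pi_1$ be the $u^1$-part of $M_1B_w$ and $\pi_2$ the $u^2$-part of $M_2B_w$. The constraint on $\theta$ forces $|\pi_1|+|\pi_2|\ge1-\epsilon$. Hence (4) requires $\|\hat u_i\|_\infty\le\epsilon$ for $i\ge2$. It follows that $|\xi|=|\hat u^1_2+\hat u^2_3+\hat\theta_4|\le3\epsilon$ on $X_{\rm on}$.

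In contrast, the time-varying policy $u_0=0$, $u_1=(w_0,0)$, $u_2=(1,0)$ is feasible from $(1,0,0,0,0)$. It reaches the set $\{\xi=\eta=\theta=0,\ |\omega|\le1,\ |\chi|\le1\}$, which is robustly invariant under $u=(0,\chi)$. With this terminal set for FPD, the loss is at least $1/(3\epsilon)$.

## VI. CONCLUSIONS AND OUTLOOK

The worst-case benefit of fusing offline disturbance feedback gains has been determined up to logarithmic factors, for origin-symmetric problems. With $r\le n$ gains, averaging over a volumetric spanner recovers the ROA of the online-optimized gain within a factor $3n/\sqrt r$, for any horizon, and no design achieves a better power of $r$. With $n$ gains the worst-case loss is of order exactly $\sqrt n$, and a constant loss requires exponentially many. Open directions include removing the logarithmic gaps, finding a polynomial-time design with the same guarantee, and treating asymmetric constraints.

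## REFERENCES

[1] A. Parsi, P. Anagnostaras, A. Iannelli, and R. S. Smith, "Computationally efficient robust MPC using optimized constraint tightening," arXiv:2204.02142, 2022.

[2] L. Chisci, J. Rossiter, and G. Zappa, "Systems with persistent disturbances: predictive control with restricted constraints," *Automatica*, vol. 37, no. 7, 2001.

[3] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, no. 4, 2006.

[4] J. Sieber, S. Bennani, and M. N. Zeilinger, "A system level approach to tube-based model predictive control," arXiv:2103.02460, 2021.

[5] J. Sieber, A. Zanelli, S. Bennani, and M. N. Zeilinger, "System level disturbance reachable sets and their application to tube-based MPC," *European Journal of Control*, 2022.

[6] M. Kögel and R. Findeisen, "Fusing multiple time varying tubes for robust MPC," *IFAC-PapersOnLine*, vol. 53, no. 2, 2020.

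[7] J. Sieber, A. Zanelli, A. P. Leeman, S. Bennani, and M. N. Zeilinger, "Asynchronous computation of tube-based model predictive control," arXiv:2211.13725, 2022.

[8] F. Marques Barbosa and J. Löfberg, "Stochastic model predictive control with online risk allocation and feedback gain selection," arXiv:2604.04602, 2026.

[9] G. Schildbach, "Deadbeat robust model predictive control: robustness without computing robust invariant sets," arXiv:2311.06880, 2023.

[10] E. Hazan and Z. Karnin, "Volumetric spanners: an efficient exploration basis for learning," *Journal of Machine Learning Research*, vol. 17, 2016.

[11] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," arXiv:2310.00175, 2023.

[12] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," arXiv:1206.3993, 2012.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. on Information Theory*, vol. 42, no. 6, 1996.

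[14] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," in *Allerton Conf.*, 2008.

[15] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, no. 6, 2001.

[16] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sbornik*, vol. 64, 1989.

[17] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," *Far East Journal of Theoretical Statistics*, vol. 48, 2014.
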